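# CONVERGENCE RATES OF THE ELLIPSOID METHOD WHEN THE MINIMUM IS NOT UNIQUE

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a convex function on $R^n$ grow at most like the power $\alpha$ of the distance to its optimal set, and let this set meet the starting ellipsoid in a set of dimension $s<n$. Goffin bounded the rate of the ellipsoid method in terms of $n$, $s$ and $\alpha$. We show that one more integer matters: the number $p$ of directions in which the steps do not die out. If $p<s$, the best recorded value converges at a strictly better rate. When the iterates converge and $s\ge1$, the exponent improves by a factor greater than $1+s/n$.

Each of the rates for $p=0,\dots,s$, the last being Goffin's, is attained up to a constant factor at every iteration. This is proved for every $\alpha\ge1$ if $p(n-s)$ is even, and for all sufficiently large $\alpha$ otherwise.

**Keywords:** Ellipsoid method, rate of convergence, multiple optima, self-similar orbits.

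## 1. Introduction

The ellipsoid method of Yudin and Nemirovskii [12] and Shor [9] shortens its ellipsoid along one direction at each iteration, and lengthens it along all conjugate directions. The lengthening factor and the resulting ratio of volumes are
$$b=\frac n{\sqrt{n^2-1}},\qquad c_n=\frac n{n+1}\,b^{\,n-1}.$$

Goffin [4] observed that a large optimal set speeds the method up. Suppose that the optimal set has dimension $s$ within the starting ellipsoid, and that the function grows at most like the power $\alpha$ of the distance to it. By comparing the volume of the ellipsoid with that of a neighborhood of the optimal set, he proved that the best recorded error is $O(c_n^{\alpha k/(n-s)})$.

Later work has treated the limiting shapes of the ellipsoids [5], dual certificates and variants of the update [2, 8, 10], and modified methods which adapt to a smaller working dimension [3, 6]. The survey [1] contains a cyclic example of slow convergence, with a one-point solution set. For the classical method with $s\ge1$, we know of neither an improvement of Goffin's exponent nor an example attaining it.

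There is a reason to doubt that it can be attained. Once the iterates are near the optimal set, nothing seems to require cuts along that set. The ellipsoid would then grow in $s$ directions, and would have to shrink faster in the others. We therefore ask whether Goffin's rate ever occurs, and what the iterates must do when it does. The answer involves the $s+1$ numbers
$$\rho_p=\big(c_n\,b^{\,p-s}\big)^{1/(n-s)},\qquad p=0,1,\dots,s .$$

Section 2 shows that if the steps die out in all but $p\le s$ directions, then the best recorded error is $O(\rho_p^{\alpha k})$. Goffin's rate corresponds to $p=s$, and convergent iterates to $p=0$. For instance, if $s=n-1$, then $\rho_s$ is about $1-1/2n$, while $\rho_0=n/(n+1)$.

Section 3 contains the main result, that every one of these rates occurs. In the examples the function value decreases at each iteration, while the iterates circulate forever along $p$ dimensions of the optimal set. All $\alpha\ge1$ are covered when $p(n-s)$ is even, which for Goffin's rate includes every $s$ when $n$ is odd. When $p(n-s)$ is odd, only large $\alpha$ is covered, and small $\alpha$ remains open.

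Two further results of Section 3 show that neither convergence nor its failure is exceptional. For a nondegenerate piecewise linear function and a suitable small starting ball, the whole sequence converges at exactly the rate $\rho_0$. For $\|x\|-x_n$ and any starting ellipsoid whose interior meets the optimal ray, the iterates cannot converge unless one of them lands on that ray.

Section 4 collects two technical lemmas on the eigenvalues used in the construction. Viewing a renormalized ellipsoid iteration as a dynamical system is an idea found in [7]. The phase equations of Section 4 are set up in the manner of the Bethe ansatz, for which see [11].

## 2. A general bound on the rate

Let $n\ge2$, and let $f$ be a finite convex function on $R^n$ with minimum $f^*$ and optimal set $S^*$. The Euclidean distance from $x$ to $S^*$ is $d(x)$. The letters $c,C$ denote positive constants independent of the iteration number. Arithmetic is exact.

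**The ellipsoid algorithm:**

*Step 1.* Choose $x_0$ and a positive definite matrix $H_0$. The ellipsoids are $E_k=\{z:(z-x_k)^TH_k^{-1}(z-x_k)\le1\}$.

*Step 2.* Take $g_k\in\partial f(x_k)$, and stop if $g_k=0$.

*Step 3.* Put $w_k=(g_k^TH_kg_k)^{1/2}$ and
$$\Delta_k=\frac{H_kg_k}{(n+1)w_k},\qquad x_{k+1}=x_k-\Delta_k,\qquad H_{k+1}=b^2\big(H_k-2(n+1)\Delta_k\Delta_k^T\big).\tag{1}$$
Return to Step 2.

A *run* is an infinite sequence produced in this way. The ellipsoid $E_{k+1}$ contains the half of $E_k$ on which $(g_k,z-x_k)\le0$, and its volume is $c_n$ times that of $E_k$.

We assume that $S^*\cap E_0$ is nonempty and has dimension $s\le n-1$. Its direction space is $T$, and $m=n-s$. The function has *growth of order* $\alpha\ge1$ if $f(x)-f^*\le\Lambda d(x)^\alpha$ on $E_0$ for some $\Lambda$. This always holds with $\alpha=1$.

The first lemma expresses the present ellipsoid through the future steps.

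**Lemma 2.1:**

For every run there is a positive semidefinite matrix $H_\infty$ such that
$$H_k=b^{2k}H_\infty+2(n+1)\sum_{j\ge0}b^{-2j}\Delta_{k+j}\Delta_{k+j}^T .$$
If $H_\infty v=0$ and $(v,\Delta_k)\to0$, then $v\perp T$.

**Proof:**

By (1), the positive definite matrices $b^{-2k}H_k$ decrease, with decrements $2(n+1)b^{-2k}\Delta_k\Delta_k^T$. Let $H_\infty$ be their limit, and sum the decrements.

For $v$ as stated, the formula gives $v^TH_kv\to0$, so the width of $E_k$ in the direction $v$ tends to zero. Every $E_k$ contains $S^*\cap E_0$, and hence $v\perp T$. Q.E.D.

**Definition 2.2:**

The *wandering dimension* of a run is the codimension of the subspace $U=\{v:(v,\Delta_k)\to0\}$.

It is zero if the iterates converge. It is at most $p$ if they are bounded and their cluster points lie in an affine set of dimension $p$.

**Theorem 2.3:**

Let $f$ have growth of order $\alpha$, and let $0\le p\le s$. If $p=s$, or if the run has wandering dimension at most $p$, then
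$$\min_{j\le k}f(x_j)-f^*\le C\rho_p^{\alpha k}\qquad\text{for all }k,$$
where $C$ may depend on the run.

**Proof:**

By Lemma 2.1, $\ker H_\infty\cap U\subset T^\perp$. Under either hypothesis, therefore, $H_\infty$ has rank at least $s-p$. Since $H_k\succeq b^{2k}H_\infty$, the $s-p$ longest semiaxes of $E_k$ are at least $cb^k$. The $s$ longest are at least $c$, because $E_k$ contains a fixed $s$-dimensional ball.

The product of all semiaxes is a constant times $c_n^k$. The shortest one, $\sigma_k$, thus satisfies
$$\sigma_k^m\le Cc_n^k\,b^{-(s-p)k}=C\rho_p^{mk}.$$

Take $x^*\in S^*\cap E_0$, and let $k$ be so large that $\theta=2\sigma_k/\sigma_0\le1$. The set $x^*+\theta(E_0-x^*)$ lies in $E_0$ and contains a ball of radius $2\sigma_k$, so it does not lie in $E_k$. Some point $z$ of it therefore satisfies $(g_j,z-x_j)>0$ for some $j<k$. It follows that
$$f(x_j)<f(z)\le f^*+\Lambda(\theta\operatorname{diam}E_0)^\alpha .$$
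The remaining values of $k$ are covered by enlarging $C$. Q.E.D.

To compare the rates, put $\omega=c_nb^n$. Expansion of the logarithms gives
$$\log b=\sum_{j\ge1}\frac{n^{-2j}}{2j},\qquad \log\frac1{c_n}=\sum_{j\ge1}\frac{n^{1-2j}}{2j(2j-1)},\qquad n\log\omega=\sum_{j\ge1}\frac{j\,n^{-2j}}{(j+1)(2j+1)} .$$
Consequently
$$1<\omega^n<b,\qquad c_n<e^{-1/(2n)}<1-\frac1{2n+1},\qquad b^{n-1}<e^{1/(2n+2)}<1+\frac1{2n+1}.\tag{2}$$
The inequality $\omega>1$ shows that, for $p<s$,
$$\frac{\log\rho_p}{\log\rho_s}>1+\frac{s-p}n .$$

We also need a standard computation (compare [2, 8]). Define
$$\varphi_k(z)=1-(z-x_k)^TH_k^{-1}(z-x_k),\qquad \tau_k(z)=(g_k,x_k-z)/w_k .$$

**Lemma 2.4:**

For every $z$, one has $\tau_k(z)^2\le1-\varphi_k(z)$ and
$$\varphi_{k+1}(z)=b^{-2}\varphi_k(z)+\frac{2(n+1)}{n^2}\,\tau_k(z)\big(1-\tau_k(z)\big).$$

**Proof:**

By affine invariance take $x_k=0$, $H_k=I$, and $g_k$ the first unit vector. Then $\tau=\tau_k(z)=-z_1$, and
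$$1-\varphi_{k+1}(z)=\frac{((n+1)\tau-1)^2}{n^2}+b^{-2}\big(\|z\|^2-\tau^2\big).$$
Expanding gives the identity. Q.E.D.

## 3. Specific functions and their exact rates

We look for runs in which one linear map carries each ellipsoid onto the next. Its eigenvalues are chosen first. Lemma 2.1 then suggests the ellipsoid, the ellipsoid determines the cuts, and the function is fitted last.

Let $q\le n$. Let $\lambda_1,\dots,\lambda_q$ be distinct complex numbers, closed under conjugation, such that
$$|\lambda_i|\le1,\qquad\lambda_i\notin[0,\infty),\qquad\prod_i|\lambda_i|=c_nb^{\,q-n}.\tag{3}$$
Define
$$\gamma_i=\frac{1-|\lambda_i|^2b^{-2}}{2(n+1)(1-\lambda_i)}\prod_{l\ne i}\frac{1-\lambda_i\bar\lambda_lb^{-2}}{1-\lambda_i/\lambda_l},\qquad u_j=\sum_i\gamma_i\lambda_i^j .\tag{4}$$

Let $V$ be the set of vectors of $\mathbb C^q$ whose coordinates at conjugate eigenvalues are conjugate. With the Hermitian product, $V$ is a real Euclidean space of dimension $q$. The map $A=\operatorname{diag}(\lambda_i)$ acts on it.

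**Lemma 3.1:**

There is a positive definite operator $H$ on $V$ with the following properties.

i) The formulas (1) hold on $V$ for
$$x_k=(\lambda_1^k,\dots,\lambda_q^k),\qquad H_k=A^kH(A^*)^k,\qquad (g_k,z)=\sum_i\gamma_i\lambda_i^{-k}z_i .$$

ii) The series $F(\zeta)=2(n+1)\sum_{j\ge0}(u_j-u_{j+1})\zeta^j$ represents the rational function given by
$$1-F(\zeta)=\prod_l\frac{|\lambda_l|^2b^{-2}-\lambda_l\zeta}{1-\lambda_l\zeta}.$$

iii) If $S\subset V$ is compact, $S=-S=AS$, and $(g_0,z)<u_0$ on $S$, then $S$ lies in the interior of $E_0$.

**Proof:**

Put $\Delta=x_0-x_1$ and
$$H=2(n+1)\sum_{j\ge0}b^{-2j}(A^j\Delta)(A^j\Delta)^* .$$
The coordinates $1-\lambda_i$ of $\Delta$ are nonzero and the $\lambda_i$ are distinct, so the vectors $A^j\Delta$ span $V$. Thus $H$ is positive definite, and
$$AHA^*=b^2\big(H-2(n+1)\Delta\Delta^*\big).$$
By (3), $|\det A|^2=b^{2q}(n-1)/(n+1)$. Taking determinants in the last display gives $\Delta^*H^{-1}\Delta=(n+1)^{-2}$. Hence $g=H^{-1}\Delta$ satisfies (1) at $k=0$, with $w_0=1/(n+1)$. Applying $A^k$ gives (1) at every $k$, with $(g_k,z)=(g,A^{-k}z)$.

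It remains to identify $g$. Write $(g,z)=\sum\gamma_i'z_i$ and
$$F(\zeta)=2(n+1)\sum_l\frac{(1-\lambda_l)\gamma_l'}{1-\lambda_l\zeta}.$$
The $i$-th coordinate of the equation $Hg=\Delta$ reads $F(\lambda_ib^{-2})=1$. So $1-F$ has the $q$ zeros $\lambda_ib^{-2}$, has at most simple poles at the points $1/\lambda_l$, and equals one at infinity. As the eigenvalues are closed under conjugation, $1-F$ is the product in ii). Its residues give $\gamma_i'=\gamma_i$, which proves i) and ii).

At $\zeta=1$, each negative eigenvalue and each conjugate pair contributes a positive factor to the product. Therefore $2\tau_0(0)=2(n+1)u_0=F(1)<1$. On $S$ we have $\tau_0(z)>0$ by hypothesis, and so also $\tau_0(z)=2\tau_0(0)-\tau_0(-z)<1$.

Since $\varphi_1(Az)=\varphi_0(z)$, the functions $\varphi_0$ and $\varphi_1$ have the same minimum $\mu$ on $S$. The computation of Lemma 2.4 gives $\mu>b^{-2}\mu$, that is, $\mu>0$. Q.E.D.

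**Theorem 3.2:**

Let $0\le p\le s\le n-1$. If $p(n-s)$ is even, let $\alpha\ge1$ be arbitrary. If it is odd, let $\alpha\ge\alpha_0(n)$, a sufficiently large constant.

There are a convex function $f$ on $R^n$ and a starting ball $E_0$ such that:

i) $S^*$ is compact, has dimension $s$, and lies in the interior of $E_0$;

ii) $c\,d(x)^\alpha\le f(x)-f^*\le C\,d(x)^\alpha$ on $R^n$;

iii) $f$ is differentiable at every iterate, so that the run is unique, and the run has wandering dimension $p$;

iv) the values $f(x_k)$ decrease strictly, and
$$c\rho_p^{\alpha k}\le f(x_k)-f^*\le C\rho_p^{\alpha k}\qquad\text{for all }k .$$

**Proof:**

A linear change of variables affects only the constants, so $E_0$ may be any ellipsoid. Put $r=\rho_p<1$ and $q=m+p$. We use $m$ eigenvalues of modulus $r$ and $p$ of modulus one, which gives the product required in (3).

Write $R^n=V\times R^{s-p}$ and $x=(y,t,v)$. Here $y$ and $t$ are the coordinates of $V$ belonging to the moduli $r$ and $1$, and $v\in R^{s-p}$. Start at $(x_0,0)$ with the matrix $\operatorname{diag}(H,R^2I)$. The cuts of Lemma 3.1, extended by zero, keep $v=0$ and multiply the second block by $b^2$. Thus (1) holds in $R^n$.

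The $y$ component of the step tends to zero. The $t$ component is a rotating vector whose orbit spans the $t$ space and returns arbitrarily near each of its points. The wandering dimension is therefore $p$.

The optimal set will be $S\times\{\|v\|\le1\}$, where $S$ is a $p$-dimensional set satisfying Lemma 3.1 iii). Assertion i) then holds for large $R$.

*1) The number $mp$ is even.*

By Lemma 4.1 the eigenvalues can be chosen so that every $\gamma_i$ is positive. Let $\Gamma$ and $\Gamma'$ be the sums of the $\gamma_i$ over the $y$ and the $t$ coordinates. Give these two spaces the Euclidean norms
$$|y|^2=\frac1\Gamma\sum\gamma_i|y_i|^2,\qquad |t|^2=\frac1{\Gamma'}\sum\gamma_i|t_i|^2,$$
with inner products $\langle\cdot,\cdot\rangle$. Terms in $t$ are omitted if $p=0$.

Write $x_k=(y_k,t_k,0)$. Then $|y_k|=r^k$ and $|t_k|=1$. Since $\lambda^{-k}=\bar\lambda^k/|\lambda|^{2k}$,
$$\frac{r^k}\Gamma\,(g_k,x)=\Big\langle\frac{y_k}{|y_k|},y\Big\rangle+r^k\,\frac{\Gamma'}\Gamma\,\langle t_k,t\rangle .$$
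This functional is a subgradient at $x_k$ of
$$f_0(y,t,v)=|y|+\frac{\Gamma'}\Gamma\,(|t|-1)_++(\|v\|-1)_+ ,\tag{5}$$
and $f_0(x_k)=r^k$. The set $S=\{y=0,\ |t|\le1\}$ is symmetric and invariant under $A$, and on it $(g_0,z)\le\Gamma'<\Gamma+\Gamma'=u_0$. So $f_0^\alpha$ has all the required properties except differentiability.

To obtain this, let $\psi(a)=(a+\sqrt{1+a^2}-1)^\alpha$. On $[0,\infty)$ this function is increasing and strictly convex, and lies between $a^\alpha$ and $(2a)^\alpha$. Put
$$L_k(x)=\psi(r^k)+\psi'(r^k)\,\frac{r^k}\Gamma\,(g_k,x-x_k),\qquad f=\max\Big\{\tfrac12\psi(f_0),\ \sup_kL_k\Big\}.$$
Each $L_k$ is a minorant of $\psi(f_0)$, so $\frac12\psi(f_0)\le f\le\psi(f_0)$.

For $k\ne j$ we have $L_k(x_j)\le\psi(r^k)+\psi'(r^k)(r^j-r^k)$. By strict convexity this falls short of $L_j(x_j)=\psi(r^j)$ by an amount bounded away from zero as $k$ varies. The gradients of the $L_k$ are bounded, so $f=L_j$ near $x_j$. This proves ii), iii) and iv).

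*2) The numbers $m$ and $p$ are odd.*

Take as eigenvalues the roots of $\lambda^m=-r^m$ and of $\lambda^p=-1$. By Lemma 4.2 there is $\delta>0$ such that
$$(g_k,x_j-x_k)=u_{j-k}-u_0\le-\delta\qquad\text{for }j>k .$$

Let $S$ be the convex hull of the points $(0,t_j)$. Since $t_{j+p}=-t_j$, it is a symmetric, $A$-invariant polytope of dimension $p$. Its vertices are cluster points of the iterates, so $(g_k,z-x_k)\le-\delta$ on $S$. In particular Lemma 3.1 iii) applies.

Let $d$ be the distance to $S\times\{\|v\|\le1\}$, so that $d(x_j)=\sqrt m\,r^j$. Put
$$L_k(x)=r^{\alpha k}\Big(1+\frac2\delta(g_k,x-x_k)\Big),\qquad f=\max\Big\{\tfrac12\big(d/\sqrt m\big)^\alpha,\ \sup_kL_k\Big\}.$$
We have $\|g_k\|\le r^{-k}\|g_0\|$. With $D=2\|g_0\|/\delta$, this gives
$$L_k(x)\le r^{\alpha k}\big(Dr^{-k}d(x)-1\big)\le\big(D\,d(x)\big)^\alpha ,$$
which proves ii).

If $k<j$, then $L_k(x_j)<0$. If $k>j$, then
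$$L_k(x_j)\le D\sqrt m\;r^{(\alpha-1)(k-j)}\,r^{\alpha j}\le\tfrac12r^{\alpha j},$$
provided that $\alpha$ is so large that $D\sqrt m\,r^{\alpha-1}\le\frac12$. As before, $f=L_j$ near $x_j$, and $f(x_j)=r^{\alpha j}$. Q.E.D.

Taking $p=s$ shows that, for these values of $\alpha$, the bounds of Theorems 3.6 and 3.7 of [4] are attained up to a constant factor. The second of these is the bound given by the Steiner polynomial. If the subgradient in Step 2 may be chosen freely, the elementary function (5) is already extremal when $mp$ is even.

The fastest rate, $\rho_0$, needs no special construction. It is the local rate on piecewise linear functions, under a nondegeneracy condition.

**Theorem 3.3:**

Let $f$ be the maximum of finitely many affine functions, with $\dim S^*=s\le n-1$. Let $\bar x$ be a point of the relative interior of $S^*$ at which exactly $m+1$ of them are active. Suppose that Step 2 always returns the gradient of an active piece.

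There are $R_0,c,C>0$ with the following property. If $E_0$ is a ball of radius $R\le R_0$, if $\|x_0-\bar x\|\le R/2$, and if $x^*$ is the projection of $x_0$ on $S^*$, then
$$cR\rho_0^k\le\max\{\|x_k-x^*\|,\ \|x_{k+1}-x^*\|\}\le CR\rho_0^k\qquad\text{for all }k .$$

**Proof:**

Near $\bar x$ we have $f(x)=f^*+\max_i(a_i,x-\bar x)$, and $S^*$ coincides with $\bar x+T$. Hence the $m+1$ vectors $a_i$ lie in $T^\perp$, and $\max_i(a_i,y)\ge\mu\|y\|$ on $T^\perp$ for some $\mu>0$. In particular, any $m$ of them are linearly independent.

It suffices to treat this local model on the whole space. Indeed, for small $R$ the upper bound keeps the run in the region where the model and its active pieces agree with those of $f$.

By homogeneity take $R=1$ and $x^*=0$. The matrices $H_k$ are block diagonal and the iterates stay in $T^\perp$, so we work in $T^\perp$. There the product of the $m$ semiaxes is $\rho_0^{mk}$. In one step, each semiaxis, and the width in any fixed direction, changes by a factor between $\frac12$ and $2$.

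*1) The numbers $\varphi_k=\varphi_k(0)$ are bounded away from zero.*

Write $\tau_k=\tau_k(0)\in[0,1]$, so that $\mu\|x_k\|\le\tau_kw_k$. Consider $L$ consecutive steps at which $\tau_j(1-\tau_j)<\eta$. We have $(g_j,x_{j+1})=(\tau_j-\frac1{n+1})w_j$. For small $\eta$ this gives
$$\mu\|x_{j+1}\|\ge c'w_j\ge c'\mu\|x_j\|,$$
where $c'\le1$ depends only on $n$ and the $a_i$.

If a gradient used at one of these steps is used again at a later one $j'$, it follows that $\tau_{j'}\ge(c'/2)^L$. For $\eta$ small in terms of $L$, this forces $\tau_{j'}>\frac12$. Thus all but $m+1$ of the steps have $\tau_j>\frac12$.

At such a step $\tau_j(1-\tau_j)\ge\varphi_j/4$, and Lemma 2.4 gives $\varphi_{j+1}\ge(1+\frac{n-1}{2n^2})\varphi_j$. At every step $\varphi_{j+1}\ge b^{-2}\varphi_j$. Fix $L$ so large that the gains outweigh the $m+1$ losses, and then fix $\eta$. Over any $L$ consecutive steps, either $\varphi$ does not decrease, or it ends above $b^{-2L}\eta/n$. Since $\varphi_0\ge\frac34$, we obtain $\varphi_k\ge\varphi_*>0$.

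*2) The shortest semiaxis satisfies $\sigma_k\ge c\rho_0^k$.*

Let $M$ and $K$ be constants to be chosen. Call $a_i$ *thin* at time $k$ if $(a_i^TH_ka_i)^{1/2}\le K\sigma_k$. If $m$ of the $a_i$ are thin, they span $T^\perp$. All semiaxes are then at most $CK\sigma_k$, and so $\sigma_k\ge\rho_0^k/(CK)$.

Otherwise the thin vectors are independent, and the cone on which they are all nonpositive has an interior. There are finitely many such cones. By 1), the cone contains a ball $Z$ of radius $c_1\sigma_k$ on which $\|z\|\le\sigma_k$ and $\varphi_k(z)\ge\varphi_*/2$. Here $c_1$ does not depend on $M$ or $K$.

For $z\in Z$ and $k\le j<k+M$, a thin cut has $\tau_j(z)\ge0$. Any other cut has $\tau_j(z)\ge-C2^M/K$. Also $\tau_j(z)\le1$ as long as $\varphi_j(z)\ge0$. If $K$ is large in terms of $M$, Lemma 2.4 shows inductively that $\varphi_j(z)$ stays positive up to time $k+M$. Therefore $\sigma_{k+M}\ge c_1\sigma_k$.

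Choose $M$ with $\rho_0^M\le c_1$, and then $K$. The two cases together give
$$\sigma_{k+M}\,\rho_0^{-k-M}\ge\min\big\{\sigma_k\rho_0^{-k},\ 2^{-M}/(CK)\big\},$$
which proves 2).

All the semiaxes are now of order $\rho_0^k$. The upper bound follows from $0\in E_k$, and the lower bound from $\|\Delta_k\|\ge\sigma_k/(n+1)$. Q.E.D.

When the curvature of $f$ varies along the optimal set, the growing ellipsoid may eventually detect the variation. The iterates can then be prevented from converging.

**Theorem 3.4:**

Let $1\le s\le n-1$, and on $R^m\times R^s$ let
$$f(y,t)=\big(\|y\|^2+t_1^2\big)^{1/2}-t_1,\qquad\text{so that}\qquad S^*=\{y=0,\ t_1\ge0\}.$$
If the interior of $E_0$ meets $S^*$, then no run which avoids $S^*$ converges.

**Proof:**

Suppose that one does. Let $P$ and $Q$ be the projections on the $t$ and $y$ spaces. By Lemma 2.1, $\ker H_\infty\subset T^\perp$, and therefore $w_k\ge cb^k\|Pg_k\|$. On the other hand,
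$$\frac{w_k}{n+1}=(g_k,\Delta_k)\le\|Pg_k\|\,\|\Delta_k\|+\|Qg_k\|\,\|y_k-y_{k+1}\| .$$
For large $k$ we conclude that
$$\|Pg_k\|\le Cb^{-k}\,\|Qg_k\|\,\|y_k-y_{k+1}\| .$$

Put $N=(\|y\|^2+t_1^2)^{1/2}$. Outside $S^*$ the gradient satisfies $\|Qg\|=\|y\|/N$ and $\|Pg\|=(N-t_1)/N>0$. Moreover $N-t_1\ge\|y\|^2/(2N)$. As $N$ is bounded along the run, for large $k$ we get
$$0<\|y_k\|\le Cb^{-k}\|y_k-y_{k+1}\| .$$
Eventually, then, $\|y_{k+1}\|\ge2\|y_k\|>0$, a contradiction. Q.E.D.

## 4. Eigenvalues of self-similar runs

Throughout this section $m\ge1$, $p\ge0$, $m+p\le n$, and $r^m=c_nb^{\,m+p-n}$.

**Lemma 4.1:**

If $mp$ is even, there are distinct numbers $\lambda_i$, closed under conjugation and satisfying (3), of which $m$ have modulus $r$ and $p$ have modulus one, such that every $\gamma_i$ in (4) is positive.

**Proof:**

Let $I$ run in unit steps from $-(m-1)/2$ to $(m-1)/2$, and $J$ from $-(p-1)/2$ to $(p-1)/2$. We seek eigenvalues $-re^{i\xi_I}$ and $-e^{i\eta_J}$. The angles of each family are to increase strictly within $(-\pi,\pi)$, with $\xi_{-I}=-\xi_I$ and $\eta_{-J}=-\eta_J$.

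For $0\le\kappa<1$ let $a_\kappa(\theta)$ be the principal argument of $1-\kappa e^{i\theta}$. It is continuous, odd and $2\pi$-periodic. Modulo $2\pi$,
$$\arg(1-r^{-1}e^{i\theta})=\pi+\theta-a_r(\theta),\qquad \arg(1-e^{i\theta})=\frac{\theta-\pi\operatorname{sign}\theta}2\quad(0<|\theta|<2\pi).$$
Because the angles are ordered and sum to zero, the second formula gives
$$\arg\prod_{I'\ne I}\big(1-e^{i(\xi_I-\xi_{I'})}\big)=\frac m2\,\xi_I-\pi I ,$$
and similarly for the $\eta_J$.

Substitution in (4) shows that the coefficients of the two families have arguments
$$\pi I-W_1(\xi_I)\qquad\text{and}\qquad\pi(J-m)-W_2(\eta_J),\tag{6}$$
where
$$W_1(\theta)=\frac m2\theta+a_r(\theta+\pi)-\sum_Ia_{r^2/b^2}(\theta-\xi_I)+\sum_J\big(a_r-a_{r/b^2}\big)(\theta-\eta_J),$$
$$W_2(\theta)=\frac{2m+p+1}2\theta-\sum_I\big(a_r+a_{r/b^2}\big)(\theta-\xi_I)-\sum_Ja_{1/b^2}(\theta-\eta_J).$$
These functions are jointly continuous in all their variables, including at coinciding angles. By symmetry, everything except the linear terms vanishes at $\theta=0$ and $\theta=\pi$.

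Take as unknowns the angles of positive index. Let $\Pi$ be the polytope on which those of each family are nondecreasing and lie in $[0,\pi]$. On $\Pi$ consider the vector field with components
$$X_I=\pi I-W_1(\xi_I),\qquad Y_J=\pi(J+m)-W_2(\eta_J)\qquad(I,J>0).$$
It points strictly inward across every facet:

- Where the first angle of a family is $0$, its component is $\pi I>0$ or $\pi(J+m)>0$.
- Where two consecutive angles coincide, the upper component exceeds the lower by $\pi$.
- Where the last angle is $\pi$, its component is $-\pi/2$ or $-\pi$.

By compactness, a sufficiently short step along the field maps $\Pi$ into itself. Brouwer's fixed point theorem gives a zero of the field, and this zero lies on no facet. (If there are no unknowns, there is nothing to solve.)

By (6), the coefficients of positive index are positive. Those of negative index are their conjugates. If $I=0$ occurs, its coefficient has argument $0$. If $J=0$ occurs, then $p$ is odd, so $m$ is even, and its coefficient has argument $-\pi m\equiv0$. Q.E.D.

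When $m$ and $p$ are both odd, the last coefficient is negative. This is the source of the parity condition in Theorem 3.2, and the next lemma supplies a weaker substitute.

**Lemma 4.2:**

Let $m$ and $p$ be odd, and let the $\lambda_i$ be the roots of $\lambda^m=-r^m$ and of $\lambda^p=-1$. Then $\inf_{j\ge1}(u_0-u_j)>0$.

**Proof:**

Put $\ell=r^m$, $h=b^{-2p}$, $\varepsilon=1-\ell^2b^{-2m}$ and $\nu=p-m$. The first three numbers lie in $(0,1)$, and $\nu$ is even. Lemma 3.1 ii) becomes
$$1-F(\zeta)=\Big(1-\frac\varepsilon{1+\ell\zeta^m}\Big)\Big(1-\frac{1-h}{1+\zeta^p}\Big).$$

Let $h_l$ be the sum of the coefficients of the second factor up to degree $l$. It equals $h$ if $l\bmod2p\in[0,p)$, and equals $1$ otherwise. Hence
$$\Sigma_j:=2(n+1)(u_0-u_{j+1})=1-h_j+\varepsilon\sum_{0\le i\le j/m}(-\ell)^i\,h_{j-mi}.$$
We must bound $\Sigma_j$ away from zero. If $j<m$, then $\Sigma_j\ge\varepsilon h$.

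For $j\ge m$, group the terms of the sum into pairs $\ell^{2i}(h_l-\ell h_{l-m})$, where $l=j-2mi$. A leftover term is positive and may be dropped. Call a pair *bad* if $h_l=h$ and $h_{l-m}=1$. Its bracket is then $h-\ell$, while every other bracket is at least $h(1-\ell)$. If $\ell<h$ we are done, so assume $\ell\ge h$.

Since $m+p\le n$, we have $\ell/h\le\omega b^\nu$. By (2) this forces $\nu\ge0$. For a positive integer $K\le n$ with $\nu K\le n-2$, (2) also gives
$$K\Big(\frac\ell h-1\Big)\le\Big(\frac\ell h\Big)^K-1\le b^{n-1}-1<1-c_n\le1-\ell .$$
That is,
$$K(\ell-h)<h(1-\ell).\tag{7}$$

As $m\le p$, a pair is bad exactly when $l\bmod2p\in[0,m)$. Passing from a bad pair to the next pair increases this residue by $2\nu$, without wrapping around.

*1) The case $\nu\ge2$.*

A string of $K$ consecutive bad pairs has $2\nu(K-1)\le m-1$. Hence $\nu K\le p-(m+1)/2\le n-2$, and (7) applies. The weights $\ell^{2i}$ decrease, so every maximal string which has a pair before it is outweighed by that pair.

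If $h_j=1$, the first pair is not bad, and the strict inequality (7) leaves a fixed positive margin. If $h_j=h$, at most one string, the initial one, is uncompensated. In that case
$$\Sigma_j\ge1-h-\varepsilon h(1-\ell)\ge(1-h)(1-\varepsilon h).$$

*2) The case $\nu=0$.*

Either no pair is bad, and $\Sigma_j\ge\varepsilon h(1-\ell)$, or all are bad and $h_j=h$. In the second case $\varepsilon=1-\ell^2h\le3(1-h)$. Inequality (7) with $K=2$ gives $(\ell-h)/(1-\ell^2)\le\frac14$. Therefore
$$\Sigma_j\ge1-h-\varepsilon\,\frac{\ell-h}{1-\ell^2}\ge\frac{1-h}4 .$$
Q.E.D.
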